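# On the constant in the well-spread property and the complexity of oblivious regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** In oblivious linear regression one observes $y=X\beta^*+\eta$, where $X\in\mathbb R^{n\times d}$ and the entries of $\eta$ are independent, symmetric, and small with probability only $\alpha$. The Huber estimator attains the optimal error, with failure probability $2^{-d}$, when every vector in the column span of $X$ keeps a constant fraction $\kappa$ of its squared norm after any $m\gtrsim d/\alpha^2$ coordinates are deleted. We ask what happens when $\kappa$ is small.

Statistically, the threshold does not move. For every design, we show that the minimax squared error at this failure probability is $\Theta(d/(\alpha^2\kappa))$, with $\kappa$ measured at $m=\Theta(d/\alpha^2)$.

Computationally, it moves to $m\approx (d/\alpha^2)\min\{1/\kappa,d\}$. We give polynomial-time estimators above this value. For polynomially small $\kappa$, any polynomial improvement would solve planted problems that are hard for low-degree polynomials. For $\kappa\ge d^{-1/2}$, one such problem is the one Chen and d'Orsi used as evidence that well-spreadness is hard to certify.

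## 1 Introduction

Well-spreadness has two parameters: how many coordinates may be deleted, and how much of the norm must survive.

**Definition 1.1 (Spread profile).** For a subspace $V\subseteq\mathbb R^n$ and $m\ge0$, let $\kappa_V(m)$ be the largest $\kappa\in[0,1]$ such that
$$\|v_{S^c}\|^2\ge\kappa\|v\|^2\qquad\text{for all }v\in V\text{ and }|S|\le m .$$
For a matrix $X$, let $\kappa_X$ be the profile of its column span.

In the terminology of Chen and d'Orsi [CdO22], $X$ is $(m,\delta)$-spread if $\kappa_X(m)\ge1-\delta^2$, and $m$-spread if $\kappa_X(m)\ge\Omega(1)$.

**Oblivious regression.** Throughout, $X\in\mathbb R^{n\times d}$ has rank $d\ge10$, and $\alpha\in(0,1/4]$ is known.

**Problem 1.2 (Oblivious linear regression).** We observe $X$ and $y=X\beta^*+\eta$. The noise is *admissible*: its entries are independent and symmetric, with $\mathbb P(|\eta_i|\le1)\ge\alpha$. A possibly randomized estimator *achieves error $R$* on $X$ if, for every $\beta^*$ and every admissible noise distribution,
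$$\mathbb P\big(\|X(\hat\beta-\beta^*)\|^2>R\big)\le2^{-d}.$$
Let $R^*(X,\alpha)$ be the infimum of the achievable errors.

The usual prediction error is $R/n$. The failure probability is the one in the theorem of d'Orsi, Novikov and Steurer [dNS21]: the Huber estimator achieves error $O(d/\alpha^2)$ on $(Cd/\alpha^2,0.9)$-spread designs.

Chen and d'Orsi constructed $\Omega(\max\{d/\alpha,\log d/\alpha^2\})$-spread designs on which estimation is impossible, and they studied the complexity of certifying spreadness. They also noted the lack of evidence that spreadness separates polynomial-time from exponential-time estimation. Their regression results vary $m$ and treat $\kappa$ as a constant. We vary both.

> *What does a small value of $\kappa$ cost? Is the cost the same for efficient and inefficient estimators?*

### 1.1 Results

**Information-theoretic bounds.** Our first result determines the minimax error of each design, up to constants in its value and in the argument of the profile.

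**Theorem 1.3.** There is an absolute constant $C$ such that every design $X$ satisfies
$$\frac{d}{200\,\alpha^2\,\kappa_X\big(d/(50\alpha^2)\big)}\;\le\;R^*(X,\alpha)\;\le\;\frac{Cd}{\alpha^2\,\kappa_X(Cd/\alpha^2)},$$
where $1/0=\infty$.

So $\Omega(d/\alpha^2)$-spreadness is necessary for the guarantee of [dNS21], design by design. Moreover, a small $\kappa$ only rescales the error. The required $m$ remains $\Theta(d/\alpha^2)$, with no logarithmic loss.

**Efficient estimators.** Our polynomial-time guarantees ask for more.

**Theorem 1.4.** There is an absolute constant $C$ such that, for every $\kappa\in(0,1]$:

1. If $\kappa_X\big(Cd/(\alpha^2\kappa)\big)\ge\kappa$, the Huber estimator achieves error $Cd/(\alpha^2\kappa^2)$.
2. If $\kappa_X(16Cd^2/\alpha^2)\ge\kappa$, a reweighted Huber estimator achieves error $4Cd/(\alpha^2\kappa)$. Its weights are computed in time $\mathrm{poly}(n,\log(1/\kappa))$.

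**Computational lower bounds.** We give evidence that both requirements on $m$ are tight. Fix constants $a>0$, $b\ge0$, and an efficiently computable $\alpha=\alpha(d)\ge d^{-O(1)}$. Call an estimator *$(a,b)$-accurate* if, for some constant $A$ and all large $d$, it achieves error $n^A$ on every design with
$$\kappa_X(d^{1+b}/\alpha^2)\ge d^{-a}.$$

**Theorem 1.5.** Suppose $b<\min\{a,1\}$ and some polynomial-time estimator is $(a,b)$-accurate. Then, for all sufficiently small constants $\gamma>0$:

1. Both variants of the planted dependency problem (Problem 5.4) can be solved in polynomial time.
2. If also $b<1/2$, the planted sparse vector problem (Problem 5.2) can be solved in polynomial time, for some inverse-polynomial noise level.

Problem 5.2 is the distinguishing problem of [CdO22], with parameters for which they prove a low-degree lower bound. One variant of Problem 5.4 is a version of the unbalanced expansion problem of Applebaum, Barak and Wigderson [ABW10]. For the other we prove a low-degree lower bound (Proposition 5.6).

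If either variant is hard, the picture for $\kappa=d^{-a}$ and $m=d^{1+b}/\alpha^2$ is as follows.

| Range | Polynomially bounded error on all such designs |
|---|---|
| $b<0$ | impossible |
| $0<b<\min\{a,1\}$ | possible, but not in polynomial time |
| $b>\min\{a,1\}$ | possible in polynomial time |

For the first row, apply Theorem 1.3 to a design whose columns are indicators of disjoint sets of size $\lfloor d/(50\alpha^2)\rfloor$.

We remark on two limitations. First, both lower bounds use the small failure probability. They say nothing about constant failure probability, which the Fano argument of [CdO22] does cover. Second, the error in Theorem 1.4(1) is larger by $1/\kappa$ than the bound of Theorem 1.3, and we do not know whether this is necessary.

**Related work.** Diakonikolas et al. [DGK+25] prove statistical query lower bounds for oblivious regression with Gaussian design. Their gap lies below $d/\alpha^2$ observations, while ours lies above this scale. The sparsest vector and the distortion of a subspace are hard to approximate [BGLR25, Bha26], and lattice decoding is NP-hard at every constant fraction of the minimum distance [KL26]. These results do not give a tradeoff between $m$ and $\kappa$.

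The closest analogue of our factor $1/\kappa$ is due to Lin, Mirrokni and Woodruff [LMW26]. Under the small-set expansion hypothesis, they show that the sparsity overhead of efficient sparse least squares must be almost linear in the restricted condition number. That is a worst-case approximation problem, whereas ours has random noise and an identifiable parameter. The factor $d$ parallels the threshold of Hardt and Moitra [HM13] for robust subspace recovery.

### 1.2 Organization

Section 2 describes the ideas and Section 3 collects standard tools. Section 4 proves Theorem 1.3. Section 5 proves Theorems 1.4 and 1.5.

## 2 Techniques

**Clipping the test directions.** The Huber estimator makes the clipped residual orthogonal to every $u$ in the column span. The noise in this test is of order $\sqrt d\,\|u\|$, and it may come from a few large entries of $u$ that contribute little signal. We therefore clip $u$ as well.

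The main step is to show that clipped vectors of squared norm at most $k$ have Rademacher width $O(\sqrt{dk})$ in *every* $d$-dimensional subspace. We cannot afford a union bound over the locations of the large entries. Instead we sample rows at rate $d/k$. In the manner of Clarkson and Shor [CS89], the sample misses all large entries with probability at least $4^{-d}$. A leverage score estimate of Cohen et al. [CLM+15] then shows that the sample controls all but $O(k)$ rows.

**From estimation to decoding.** Chen and d'Orsi exploit the fact that shifting symmetric geometric noise by one step costs only $O(\alpha^2)$ in Kullback–Leibler divergence, however long the step is. We use this fact in a reduction. An estimator with failure probability $2^{-d}$ must still succeed after an arbitrary integer shift of squared norm about $d/\alpha^2$. By making the steps long, we turn it into an exact decoder for errors of this size.

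**Puncturing a planted subspace.** A subspace with a planted $k$-sparse sign vector $v$ is not spread. Now guess a coordinate $i$ in the support of $v$, as in [SWW12, DH14], and keep only the vectors that vanish at $i$. For a Gaussian subspace of $\mathbb R^N$ of proportional dimension, the result is spread with $m=\Omega(N)$ and $\kappa=\Omega(1/k)$. Finding $v$ is a decoding problem for it.

Near $k=\sqrt N$, where the planted problem appears to become hard, we have $m/k\approx1/\kappa$. This matches the Huber estimator. Kernels of sparse random matrices extend the match down to $\kappa\approx1/d$.

## 3 Background

**Notation.** We write $V$ for the column span of $X$, $x_i$ for its rows, and $\|\cdot\|$ for the Euclidean norm. Scalar functions act on vectors entrywise. Let
$$\operatorname{clip}(t)=\max\{-1,\min\{1,t\}\},\qquad\psi(t)=2\operatorname{clip}(t/2).$$
The Huber estimator minimizes the convex loss with derivative $\psi$, so $X^\top\psi(y-X\hat\beta)=0$. As usual, we ignore the rounding of real inputs in running times. A distinguishing problem is *solved* if both error probabilities are $o(1)$.

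Deleting the entries of magnitude larger than $1$ shows that, for $u\in V$,
$$\|\operatorname{clip}(u)\|^2\le k\quad\Longrightarrow\quad\kappa_X(k)\,\|u\|^2\le k. \tag{3.1}$$

**Suprema of random sums.** Let $\epsilon$ be a vector of independent uniform signs. Let $\xi$ have independent centered entries in $[-2,2]$, and let $T\subseteq\mathbb R^n$ be bounded. We use three standard facts.

* **(F1)** Symmetrization and contraction [LT91]: $\mathbb E\sup_{z\in T}\langle\xi,z\rangle\le4\,\mathbb E\sup_{z\in T}\langle\epsilon,z\rangle$. If $f$ is $L$-Lipschitz, then $\mathbb E\sup_{z\in T}\langle\epsilon,f(z)\rangle\le L\,\mathbb E\sup_{z\in T}\langle\epsilon,z\rangle$.
* **(F2)** Concentration [BLM13, Theorem 6.10]: if $\|z\|\le\rho$ on $T$, then $Z=\sup_{z\in T}\langle\xi,z\rangle$ satisfies $\mathbb P(Z>\mathbb EZ+s\rho)\le e^{-s^2/32}$.
* **(F3)** The entropy bound for VC-subgraph classes [vdVW96, Sections 2.2 and 2.6]: for every $S\subseteq[n]$, $\mathbb E\sup_{u\in V}\sum_{i\in S}\epsilon_i\operatorname{clip}(u_i)\le O(\sqrt{d|S|})$.

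**Change of measure.** We write $D(Q\|P)$ for the Kullback–Leibler divergence.

**Lemma 3.1.** Let $t\ge10$. If $D(Q\|P)\le t/5$ and $P(E)\le2^{-t}$, then $Q(E)\le2/5$.

*Proof.* Data processing gives $D(Q\|P)\ge Q(E)\log(1/P(E))-\log2$. Hence $Q(E)\le1/(5\log2)+1/t<2/5$. ∎

The following is a variant of the symmetric geometric distribution of [CdO22].

**Lemma 3.2.** Let $\zeta$ be integer-valued with $\mathbb P(\zeta=z)\propto e^{-3\alpha|z|}$. Then $\mathbb P(\zeta=0)\ge1.4\alpha$, and $D(\zeta+j\,\|\,\zeta)\le5\alpha^2j^2$ for all $j\in\mathbb Z$.

*Proof.* We have $\mathbb P(\zeta=0)=\tanh(3\alpha/2)\in[1.4\alpha,1.5\alpha]$. By symmetry, the divergence equals
$$3\alpha\,\mathbb E\big(|\zeta+j|-|\zeta|\big)=3\alpha\,\mathbb E\big(|j|-|\zeta|\big)_+\le3\alpha\,\mathbb P(\zeta=0)\,j^2.\qquad∎$$

## 4 Information-theoretic bounds for every design

The upper bound in Theorem 1.3 rests on the following lemma, which we prove in Section 4.1.

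**Lemma 4.1.** There is an absolute constant $C_1$ with the following property. Let $k\ge2d$, let $\xi$ have independent centered entries in $[-2,2]$, and let $f$ be $\operatorname{clip}$ or $\operatorname{clip}^2$. With probability at least $1-2^{-d-1}$,
$$\langle\xi,f(u)\rangle\le C_1\sqrt{dk}\qquad\text{for all }u\in U_k:=\{u\in V:\|\operatorname{clip}(u)\|^2\le k\}.$$

Let $I=\{i:|\eta_i|\le1\}$ be the set of inliers. Take $\xi_i=\mathbb P(i\in I)-\mathbf 1[i\in I]$ in the lemma. If $k\ge\max\{2d,4C_1^2d/\alpha^2\}$, then with probability at least $1-2^{-d-1}$,
$$\sum_{i\in I}\operatorname{clip}(u_i)^2\ge\alpha k/2\qquad\text{for all }u\in V\text{ with }\|\operatorname{clip}(u)\|^2=k. \tag{4.1}$$
Also, for any vector $w$, the difference $\psi(\eta_i)-\psi(\eta_i-w_i)$ is zero or has the sign of $w_i$, and
$$|\psi(\eta_i)-\psi(\eta_i-w_i)|\ge\min\{1,|w_i|\}\qquad\text{for }i\in I. \tag{4.2}$$

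*Proof of Theorem 1.3.* **Upper bound.** Let $k=Cd/\alpha^2$ with $C$ large. The estimator outputs any $\hat\beta$ such that
$$\langle\psi(y-X\hat\beta),\operatorname{clip}(u)\rangle\le C_1\sqrt{dk}\qquad\text{for all }u\in U_k,$$
and outputs $0$ if there is none. By symmetry, $\psi(\eta)$ is centered. So with probability at least $1-2^{-d}$, the vector $\beta^*$ satisfies these constraints and (4.1) holds.

On this event, let $w=X(\hat\beta-\beta^*)$ and suppose $w\notin U_k$. Choose $s\in(0,1)$ so that $u=sw$ has $\|\operatorname{clip}(u)\|^2=k$. Add the constraint for $\beta^*$ at $u$ to the constraint for $\hat\beta$ at $-u$. By (4.1) and (4.2),
$$2C_1\sqrt{dk}\ge\langle\psi(\eta)-\psi(\eta-w),\operatorname{clip}(u)\rangle\ge\sum_{i\in I}\operatorname{clip}(u_i)^2\ge\alpha k/2 .$$
This is false for $C>16C_1^2$. Hence $w\in U_k$, and (3.1) gives the bound.

**Lower bound.** Let $m=d/(50\alpha^2)$. Choose $v\in V$ and $|S|\le m$ with $\|v_{S^c}\|^2\le m$ and $\|v\|^2=m/\kappa_X(m)$. If $\kappa_X(m)=0$, we may take $\|v\|$ arbitrarily large.

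Independently, let $\eta_i=v_i\zeta_i$ for $i\in S$, with $\zeta_i$ as in Lemma 3.2, and let $\eta_i\sim N(0,1/(9\alpha^2))$ for $i\notin S$. This noise is admissible, and
$$D(v+\eta\,\|\,\eta)\le5\alpha^2\big(|S|+\|v_{S^c}\|^2\big)\le d/5 .$$
Suppose an estimator achieves error $R$, and run it on $y=v+\eta$. Its guarantee at $\beta^*=0$ and Lemma 3.1 give $\|X\hat\beta\|^2\le R$ with probability at least $3/5$. Its guarantee at $X\beta^*=v$ gives $\|X\hat\beta-v\|^2\le R$ with probability at least $1-2^{-d}$. These events intersect, so $R\ge\|v\|^2/4$. ∎

### 4.1 Proof of Lemma 4.1

**A random sample of rows.** For $J\subseteq[n]$, let $A_J=\sum_{i\in J}x_ix_i^\top$ and
$$\tau_i(J)=\sup\{u_i^2:u\in V,\ \|u_J\|\le1\},\qquad\Lambda(J)=\sum_{i=1}^n\min\{1,\tau_i(J)\}.$$
Thus $\tau_i(J)=x_i^\top A_J^+x_i$ if $x_i$ is in the range of $A_J$, and $\tau_i(J)=\infty$ otherwise. In particular, $\sum_{i\in J}\tau_i(J)\le d$.

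For $i\notin J$ we have $\tau_i(J\cup\{i\})=\tau_i(J)/(1+\tau_i(J))$, read as $1$ if $\tau_i(J)=\infty$. Hence, for all $i$,
$$\min\{1,\tau_i(J)\}\le2\tau_i(J\cup\{i\}). \tag{4.3}$$

Let $J$ contain each index independently with probability $p=d/k\le1/2$. Call $J$ *good* if $\Lambda(J)\le12k$, and let $T_J=\{u\in U_k:\|u_J\|^2\le4d\}$. We claim that every fixed $u\in U_k$ satisfies
$$\mathbb P_J(J\text{ is good and }u\in T_J)\ge4^{-d}/2. \tag{4.4}$$

The set $B=\{i:|u_i|>1\}$ has at most $k$ elements, so $J$ avoids it with probability at least $(1-p)^k\ge4^{-d}$. Condition on this. Then $\mathbb E\|u_J\|^2\le pk=d$. For $i\notin B$, the set $J\cup\{i\}$ is independent of the event $i\in J$, so
$$p\sum_{i\notin B}\mathbb E\,\tau_i(J\cup\{i\})=\mathbb E\sum_{i\in J}\tau_i(J)\le d.$$
By (4.3), $\mathbb E\Lambda(J)\le|B|+2d/p\le3k$. Two applications of Markov's inequality prove (4.4).

**The supremum for one sample.** Fix a good $J$ and let $S=\{i:\tau_i(J)>1\}$, so that $|S|\le12k$. By (F3), the coordinates in $S$ contribute $O(\sqrt{dk})$ to $\mathbb E\sup_{u\in T_J}\langle\epsilon,\operatorname{clip}(u)\rangle$. By contraction, the other coordinates contribute at most
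$$\mathbb E\sup_{\beta^\top A_J\beta\le4d}\Big\langle\sum_{i\notin S}\epsilon_ix_i,\beta\Big\rangle\le2\sqrt d\,\Big(\sum_{i\notin S}\tau_i(J)\Big)^{1/2}\le2\sqrt{12dk}.$$
Let $Z_J=\sup_{u\in T_J}\langle\xi,f(u)\rangle$. Squaring is $2$-Lipschitz on $[-1,1]$, so (F1) gives $\mathbb EZ_J=O(\sqrt{dk})$. Since $\|f(u)\|\le\sqrt k$ on $U_k$, fact (F2) gives, for large $C_1$,
$$\mathbb P_\xi\big(Z_J>C_1\sqrt{dk}\big)\le8^{-d}/4 .$$

**Putting things together.** Let $E$ be the event that some $u\in U_k$ has $\langle\xi,f(u)\rangle>C_1\sqrt{dk}$. Draw $J$ independently of $\xi$. Applying (4.4) to a violating vector $u$ gives
$$\mathbb P(E)\cdot4^{-d}/2\le\mathbb P\big(J\text{ is good and }Z_J>C_1\sqrt{dk}\big)\le8^{-d}/4 .$$
So $\mathbb P(E)\le2^{-d-1}$. ∎

## 5 Computational aspects of weakly spread designs

### 5.1 Efficient estimators

The first part refines the analysis of [dNS21]. The second uses the leverage-capping weights of [CLM+15].

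*Proof of Theorem 1.4(1).* Let $m=Cd/(\alpha^2\kappa)$, and let $\Pi$ be the projector onto $V$. We have $\mathbb E\|\Pi\psi(\eta)\|^2\le4d$. By (F2), there is an absolute constant $C_2$ such that, with probability at least $1-2^{-d}$, both $\|\Pi\psi(\eta)\|\le C_2\sqrt d$ and (4.1) with $k=m$ hold.

Let $w=X(\hat\beta-\beta^*)$. Optimality gives $\langle\psi(\eta-w),w\rangle=0$. So by (4.2),
$$\sum_{i\in I}\min\{w_i^2,|w_i|\}\le\langle\psi(\eta),w\rangle\le C_2\sqrt d\,\|w\|.$$
Suppose $w\notin U_m$, and choose $s\in(0,1)$ with $\|\operatorname{clip}(sw)\|^2=m$. Then
$$\operatorname{clip}(sw_i)^2/s=\min\{sw_i^2,1/s\}\le\min\{w_i^2,|w_i|\}.$$
Using (4.1) and then (3.1), we get
$$\alpha m/2\le C_2\sqrt d\,\|sw\|\le C_2\sqrt{dm/\kappa}.$$
This is false for $C>4C_2^2$. Hence $w\in U_m$, and (3.1) gives $\|w\|^2\le m/\kappa$. ∎

*Proof of Theorem 1.4(2).* Let $\lambda=\alpha^2/(4Cd)$. Start with the diagonal matrix $W=\mathrm{Id}$. While some row $i$ of $WX$ has leverage score $\tau>\lambda$, halve $W_{ii}$.

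A step changes the leverage of row $i$ to $(\tau/4)/(1-3\tau/4)>\lambda/4$ and does not decrease any other leverage. Leverages sum to $d$, so at most $4d/\lambda=16Cd^2/\alpha^2$ rows are ever modified. By hypothesis, at all times
$$X^\top W^2X\succeq\kappa X^\top X. \tag{5.1}$$
Each step multiplies $\det(X^\top W^2X)$ by $1-3\tau/4$. So there are $O((d/\lambda)\log(1/\kappa))$ steps. Here $4d/\lambda<n$, because $\kappa>0$.

At termination, every $u$ in the column span of $WX$ satisfies $u_i^2\le\lambda\|u\|^2$. Thus $\kappa_{WX}(2Cd/\alpha^2)\ge1/2$. The noise $W\eta$ is admissible. By part 1, the Huber estimator for $(WX,Wy)$ satisfies $\|WX(\hat\beta-\beta^*)\|^2\le4Cd/\alpha^2$ with probability at least $1-2^{-d}$. Now apply (5.1). ∎

### 5.2 From estimation to decoding

Both parts of Theorem 1.5 use the following reduction.

**Lemma 5.1.** Suppose some polynomial-time estimator is $(a,b)$-accurate. Then there are a constant $B\ge1$ and a randomized $\mathrm{poly}(d)$-time algorithm with the following guarantee for large $d$.

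The input consists of $d$, a number $k\ge1$, an integer $m_0\le d$, a basis of a subspace $L\subseteq\mathbb R^N$ with $N\le d$, and a vector $z\in\mathbb R^N$. Suppose that
$$\kappa_L(m_0)\ge2d^{-a},\qquad m_0\ge200\,k\,d^{\,b},\qquad z\in L+e+g,$$
where $e\in\mathbb Z^N$, $\|e\|^2\le k$ and $\|g\|\le d^{-B}$. Then the algorithm outputs $e$ with probability $1-o(1)$.

*Proof.* **Design matrix.** Let $Y$ be the basis matrix, and write $z=Yx+e+g$. Let $\ell=\lfloor d/(50\alpha^2k)\rfloor$. Since $200k\le d$, we have $\ell\ge d/(100\alpha^2k)$.

Let $X$ be block diagonal. Its first block consists of $\ell$ stacked copies of $Y$. Each of its other $d-\dim L$ blocks is an all-ones column of length $2\ell m_0$. Then $X$ has rank $d$ and $n=d^{O(1)}$ rows.

Delete any set of at most $\ell m_0/2$ rows. At most $m_0$ rows of $Y$ lose more than half of their copies, and each all-ones column keeps at least three quarters of its entries. Therefore
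$$\kappa_X(\ell m_0/2)\ge\kappa_L(m_0)/2\ge d^{-a}.$$
As $\ell m_0/2\ge d^{1+b}/\alpha^2$, the estimator achieves error $n^A$ on $X$. We may assume $A\ge0$.

**Observations.** Let $\Delta=4n^{A/2}$ and $\eta_i=\Delta\zeta_i+\omega_i$. Here $\zeta_i$ is as in Lemma 3.2, $\omega_i\sim N(0,1/4)$, and all these variables are independent. This noise is admissible.

For $u\in\mathbb R^N$, let $\tilde u\in\mathbb R^n$ consist of $\ell$ copies of $u$ followed by zeros. We run the estimator on
$$y=\Delta\tilde z+\eta=X\beta^*+\Delta(\zeta+\tilde e)+(\omega+\Delta\tilde g),\qquad\text{where }\beta^*=(\Delta x,0).$$
Choose $B$ so that $2\Delta^2\ell d^{-2B}\le1$. By data processing and Lemma 3.2,
$$D(y\,\|\,X\beta^*+\eta)\le5\alpha^2\ell k+2\Delta^2\ell\|g\|^2\le d/10+1\le d/5 .$$
By Lemma 3.1, $\|X(\hat\beta-\beta^*)\|\le\Delta/4$ with probability at least $3/5$.

**Rounding.** Let $\hat x$ be the first block of $\hat\beta/\Delta$. On this event, $\|z-Y\hat x-e\|_\infty\le1/4+\|g\|<1/2$. So rounding $z-Y\hat x$ gives $e$. We repeat $d$ times and output the majority answer. ∎

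Below we stop the algorithm at its time bound on inputs that violate the hypotheses.

### 5.3 Hardness from planted sparse vectors

The following is [CdO22, Problem 5.5] for a particular choice of parameters.

**Problem 5.2 (Planted sparse vector).** Let $c_0>0$ be a small absolute constant, $\rho=N^{-1/2+\gamma}$, and $\sigma=N^{-B'}$ for a constant $B'$. Given an $N\times\lfloor c_0N\rfloor$ matrix, distinguish the following distributions.

* *Null:* the matrix is standard Gaussian.
* *Planted:* the matrix is $[v\ \ G]\,Q$, where $G$ is standard Gaussian and $Q$ is a random orthogonal matrix. The entries of $v$ are independent. Each is $\pm1/\sqrt{\rho'}$ with probability $\rho/2$ per sign and is $N(0,\sigma^2)$ otherwise, where $\rho'=\rho/(1-(1-\rho)\sigma^2)$.

For all constants $\gamma\in(0,1/2)$ and $B'>0$, the likelihood ratio of polylogarithmic degree has bounded norm [CdO22, Theorem 5.6], by an argument of Mao and Wein [MW21].

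We use that an $N$-row Gaussian matrix $G$ with at most $c_0N$ columns satisfies, with high probability,
$$\tfrac12\sqrt N\|x\|\le\|Gx\|\le2\sqrt N\|x\|\ \text{ for all }x,\qquad\kappa_G(2c_1N)\ge c_2, \tag{5.2}$$
for absolute constants $c_1,c_2>0$ [CdO22, Appendix A].

Let $F$ be the column span of the input, and let $L_i=\{u\in F:u_i=0\}$. In the planted case, write $\sqrt{\rho'}\,v=e+g$, where $e\in\{0,\pm1\}^N$ and $g$ is the Gaussian part. With high probability, $1\le\|e\|^2\le k:=2\rho N$ and $\|g\|\le2\sigma\sqrt N$.

**Lemma 5.3.** Let $B'\ge1$. In the planted case, with high probability, $\kappa_{L_i}(c_1N)\ge\Omega(1/k)$ for every $i\in\operatorname{supp}(e)$.

*Proof.* Write $u\in L_i$ as $u=\lambda(e+g)+Gx$. Since $|e_i|=1$ and $g_i=0$, we have $|\lambda|=|(Gx)_i|\le2\sqrt N\|x\|$. Hence $\|u\|=O(\sqrt{kN}\,\|x\|)$.

Let $|S|\le c_1N$ and $T=S\cup\operatorname{supp}(e)$, so that $|T|\le2c_1N$. By (5.2) and $\|g\|=o(1)$,
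$$\|u_{S^c}\|\ge\|(Gx)_{T^c}\|-|\lambda|\,\|g\|\ge\Omega(\sqrt N\|x\|).\qquad∎$$

*Proof of Theorem 1.5(2).* Since $b<\min\{a,1/2\}$, there is $\theta>1$ with $\theta b<1/2<\theta a$. Take $\gamma$ small enough that $\theta b<1/2-\gamma$ and $1/2+\gamma<\theta a$. Set $d=\lceil N^\theta\rceil$, $m_0=\lfloor c_1N\rfloor$ and $B'=\theta B+1$.

For each $i$, find $z\in F$ with $z_i=1$ and apply Lemma 5.1 to $(L_i,z)$. Answer "planted" if some output is a nonzero integer vector that has at most $k$ nonzero entries and lies within distance $1/N$ of $F$.

In the null case, (5.2) excludes such a vector. In the planted case, take $i\in\operatorname{supp}(e)$. Then $z\in L_i+e_i(e+g)$. By Lemma 5.3 and the choice of parameters, all hypotheses of Lemma 5.1 hold. The output is $e_ie$, whose distance from $F$ is at most $\|g\|\le1/N$. ∎

### 5.4 Hardness from planted dependencies

**Problem 5.4 (Planted dependency).** Fix constants $\gamma\in(0,1/4)$ and $r\in\mathbb N$ with $r\ge12/\gamma$. Let $N=\lfloor h^{1+\gamma}\rfloor$. Each column of $H\in\mathbb Z^{h\times N}$ has $r$ *labels* in $[h]$ and is the sum of the corresponding standard basis vectors. Under the null distribution, all labels are independent and uniform. Under the planted distribution, the labels of a random set $P$ of columns are redrawn in one of two ways.

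* **(a) Shrinking set.** Here $|P|=q$, where $q\to\infty$ and $q=o(\log h)$. The new labels are uniform in a random set of $\lfloor q/3\rfloor$ rows.
* **(b) Even cover.** Fix a connected $r$-regular bipartite graph $\Gamma$ with at most $h^{\gamma/8}$ vertices, girth $\Omega(\log h)$, and a proper $r$-edge-coloring. Embed its vertices among the columns uniformly at random, with image $P$. For each edge of color $c$, both endpoints receive the same fresh uniform $c$-th label.

Given $H$, the task is to decide which distribution it came from.

Variant (a) follows [ABW10], with labels drawn with replacement. Graphs as in (b) exist: take a component of the bipartite double cover of an Erdős–Sachs graph [ES63], and color it by Kőnig's theorem.

Let $m_0=\lfloor h^{1-\gamma}\rfloor$.

**Lemma 5.5.** The following hold with high probability.

1. In the null case, $\ker H$ contains no nonzero vector with at most $m_0$ nonzero entries.
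2. In either planted case, there are $j\in[N]$ and an integer vector $v\in\ker H$, supported in $[j]$, with $v_j>0$ and $\|v\|^2\le h^\gamma$. Moreover, the kernel $L_j$ of the first $j-1$ columns satisfies $\kappa_{L_j}(m_0)\ge h^{-1-4\gamma}$.

*Proof.* **Columns outside $P$.** We use the expander argument of Berinde et al. [BGI+08]. Set $P=\emptyset$ in the null case, and condition on $P$ and its labels.

Take $t\le m_0$ columns outside $P$ and reveal their labels one at a time. Call a label a *collision* if it equals an earlier label or a label of $P$. The number of collisions does not depend on the order. Each label is a collision with conditional probability at most $2rh^{-\gamma}$. So the probability that some such set has at least $rt/4$ collisions is at most
$$\sum_{t\ge1}N^t\,2^{rt}\,(2rh^{-\gamma})^{rt/4}\le\sum_{t\ge1}\big(O(1)/h\big)^t=o(1).$$

Assume there is no such set. Let $w$ have at most $m_0$ nonzero entries. Write $w=w'+w''$, with $w'$ supported on $P$ and $w''$ supported outside $P$. Order the support of $w''$ by decreasing magnitude, and let $c_i$ count the collisions of column $i$ in this order.

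The first $t$ of these counts sum to at most $rt/4$, for every $t$. Summation by parts gives $\sum_ic_i|w''_i|\le\frac r4\|w''\|_1$. Each row that is touched by these columns but not by $P$ receives exactly one label that is not a collision. Summing the triangle inequality over such rows gives
$$\|Hw\|_1\ge\sum_i(r-2c_i)|w''_i|\ge\tfrac r2\|w''\|_1. \tag{5.3}$$
This proves part 1.

**Columns in $P$.** Let $j$ be the first column of $P$ that lies in the span of the earlier columns of $P$, and let $P'=P\cap[j-1]$. We show that $j$ and $v$ exist, and that
$$\|w'\|_1\le h^\gamma\|Hw'\|_1\qquad\text{for all }w'\text{ supported on }P'. \tag{5.4}$$

In variant (a), the columns of $P$ have rank less than $q$, so $j$ exists. The columns of $P'$ are independent, so some of their rows form a nonsingular square integer matrix. By Hadamard's inequality, every minor of the columns of $P$ is at most $r^q$ in absolute value. Cramer's rule gives an integer vector $v$ with $\|v\|^2\le qr^{2q}$, and it gives $\|w'\|_1\le qr^q\|Hw'\|_1$. Both factors are $h^{o(1)}$.

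In variant (b), the edges of $\Gamma$ receive distinct labels with high probability. The columns of $P$ then form the edge–vertex incidence matrix of $\Gamma$, padded with zero rows. Its kernel is spanned by the $\pm1$ vector $v$ of the bipartition, so $j$ is the last column of $P$. Since $w'_j=0$, an alternating sum along a path from $i$ to $j$ gives $|w'_i|\le\|Hw'\|_1$. This proves (5.4).

**Spreadness.** Let $w$ be supported on at most $m_0$ of the first $j-1$ columns. By (5.3),
$$\|Hw'\|_1\le\|Hw\|_1+r\|w''\|_1\le3\|Hw\|_1.$$
Together with (5.3) and (5.4), this gives $\|w\|_1\le4h^\gamma\|Hw\|_1$.

For $u\in L_j$ and $|S|\le m_0$, we have $Hu_S=-Hu_{S^c}$ after padding with zeros. Therefore
$$\|u_S\|\le\|u_S\|_1\le4rh^\gamma\|u_{S^c}\|_1\le4rh^\gamma\sqrt N\,\|u_{S^c}\|.$$
Hence $\kappa_{L_j}(m_0)\ge1/(1+16r^2h^{1+3\gamma})\ge h^{-1-4\gamma}$ for large $h$. ∎

*Proof of Theorem 1.5(1).* Since $b<\min\{a,1\}$, there is $\theta>1$ with $\theta b<1<\theta a$. Take $\gamma$ small enough that
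$$1+\gamma<\theta,\qquad\theta b<1-2\gamma,\qquad1+4\gamma<\theta a .$$
Set $d=\lceil h^\theta\rceil$ and $k=h^\gamma$.

Let $H_j$ be column $j$ of $H$, and let $H_{<j}$ consist of the columns before it. For each $j\in[N]$ and each integer $1\le s\le h^\gamma$, solve $H_{<j}z=-sH_j$ if possible. Apply Lemma 5.1 to $(L_j,z)$ to obtain a vector $e$. Answer "planted" if some resulting vector $(e,s,0,\dots,0)$ lies in $\ker H$ and has at most $m_0$ nonzero entries.

In the null case, Lemma 5.5(1) excludes this. In the planted case, take $j$ and $v$ from Lemma 5.5(2), and take $s=v_j$. Then $z\in L_j+v_{[j-1]}$, and all hypotheses of Lemma 5.1 hold with $g=0$. So the algorithm finds $v$. ∎

**Some remarks.** In both reductions the noise entries are identically distributed, with a law that can be revealed to the estimator.

The failure probability can also be relaxed considerably. Fix $\varepsilon\in(0,1)$. In the last reduction, take $\ell=\lfloor d^\varepsilon/(50\alpha^2k)\rfloor$ and $\gamma<\varepsilon$, and use Lemma 3.1 with $t=d^\varepsilon$. The resulting designs have $\kappa_X(d^{\varepsilon+b}/\alpha^2)\ge d^{-a}$. With $a=1$ and $b=1-\varepsilon/2$, this gives hardness at failure probability $2^{-d^\varepsilon}$ on designs with $\kappa_X(d^{1+\varepsilon/2}/\alpha^2)\ge1/d$.

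Finally, we support variant (b) with the kind of evidence that is available for Problem 5.2.

**Proposition 5.6.** Let $\nu$ and $\mu$ be the null and planted distributions of variant (b). For some $D_0=h^{\Omega(1)}$, every polynomial $p$ of degree at most $D_0$ in the entries of $H$ satisfies
$$|\mathbb E_\mu p-\mathbb E_\nu p|\le o(1)\cdot\sqrt{\operatorname{Var}_\nu p}.$$

*Proof.* View the labels as an element of $\mathbb Z_h^{N\times r}$. Its characters $\chi_\xi$ are orthonormal under $\nu$, and $p$ is a combination of characters that involve at most $D_0$ columns of $H$. By Cauchy–Schwarz, it suffices to show that
$$\Sigma:=\sum_{\xi\ne0}|\mathbb E_\mu\chi_\xi|^2=o(1),$$
where the sum is over these characters.

Call $\xi$ *compatible* with an embedding of $\Gamma$ if it vanishes outside $P$ and, for each edge of color $c$, its $c$-th entries at the two endpoints sum to zero. Given the embedding, the mean of $\chi_\xi$ is $1$ if $\xi$ is compatible and $0$ otherwise. Thus $\Sigma$ is the expected number of these $\xi$ that are compatible with two independent embeddings.

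Fix the first embedding and a set $T\subseteq P$ of $t$ columns. At most $h^{e(T)}$ compatible $\xi$ involve exactly these columns, where $e(T)$ counts the edges inside $T$. The image of the second embedding contains $T$ with probability at most $(|P|/N)^t$.

Let $g$ be the girth of $\Gamma$. By the Moore bound for irregular graphs [AHL02], a subgraph of average degree at least $2+\gamma$ has more than $D_0:=(1+\gamma)^{g/2-1}=h^{\Omega(1)}$ vertices. So $e(T)\le(1+\gamma/2)t$ for $t\le D_0$, and
$$\Sigma\le\sum_{t\ge1}\Big(\frac{|P|^2\,h^{1+\gamma/2}}{N}\Big)^t\le\sum_{t\ge1}\big(2h^{-\gamma/4}\big)^t=o(1).\qquad∎$$
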